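# BOUNDED SUPPORTS ON WHICH AN UNCORRECTED KERNEL ESTIMATOR HAS NO BOUNDARY BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Huang observed that no kernel makes the Rosenblatt–Parzen estimator $f_n$ uniformly consistent for a density that jumps at both ends of an interval. We show that in every dimension $d\ge2$ there is a compact, nonconvex support on which this difficulty disappears. For any prescribed order, one fixed signed kernel gives bias of that order uniformly on the support, corners included, when the density is correspondingly smooth there. For positive continuous densities on a convex polytope, the IMSE over the support is at least of order $n^{-1/2}$. A fixed kernel attains this order in every dimension if the facet normals are in general position and the density has smoothness at least $d/2$. In the plane, nonconvexity, negative kernel values and heavier than exponential kernel tails are all necessary for removing the bias on a region with corners.

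*Key words and phrases:* Boundary bias, discontinuous densities, IMSE over the support, signed kernels, Brianchon–Gram relation, lognormal moment problem.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a density $f$ on $\mathbb R^d$ which vanishes outside a compact set $\Omega$ and may jump at its boundary. The estimator of Rosenblatt (1956) and Parzen (1962) is

$$f_n(x)=n^{-1}\sum_{i=1}^n w_{b_n}(x-X_i),\qquad w_b(z)=b^{-d}w(z/b),\tag{1.1}$$

where $b_n\to0$ and $nb_n^d\to\infty$. By a *kernel* we mean a real function $w\in L^1\cap L^2$ with $\int w=1$. It may be asymmetric and may take negative values. Following Ghosh and Huang ((1992), Section 4), we count errors only on the support and define the *integrated mean square error* (IMSE) by

$$\tilde R_n=\int_\Omega E[f_n(x)-f(x)]^2dx.\tag{1.2}$$

For $s>0$, let $\mathcal F_s(\Omega,M)$ be the following Hölder family of densities on $\Omega$. For each $x\in\Omega$ there is a polynomial $Q_x$ of degree less than $s$, with coefficients bounded by $M$, such that $|f(y)-Q_x(y-x)|\le M|y-x|^s$ for all $y\in\Omega$. For a multi-index $\gamma$, put

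$$\Delta_\gamma(x,b)=\int_\Omega w_b(x-y)(y-x)^\gamma dy-1_{\{\gamma=0\}}.$$

Then, for $f\in\mathcal F_s(\Omega,M)$ and $x\in\Omega$,

$$|Ef_n(x)-f(x)|\le M\sum_{|\gamma|<s}|\Delta_\gamma(x,b_n)|+Mb_n^s\int|z|^s|w(z)|dz,\qquad \operatorname{Var}f_n(x)\le\frac{M\int w^2}{nb_n^d}.\tag{1.3}$$

The boundary enters these bounds only through the $\Delta_\gamma$.

For $d=1$ and nonnegative kernels, Ghosh and Huang (1992) found a sharp contrast under (1.2). It is absent when the error is integrated over the whole line, as in van Eeden (1985). On a half-line, a one-sided kernel removes the boundary bias and gives $\tilde R_n$ of order $n^{-2/3}$. On an interval $[\alpha,\beta]$ with jumps at both ends, the least IMSE is asymptotic to $[1/f(\alpha)+1/f(\beta)]^{-1}n^{-1/2}$, and $f_n$ is inconsistent at one end at least. Indeed,

$$Ef_n(\alpha)\to f(\alpha)\int_{-\infty}^0w,\qquad Ef_n(\beta)\to f(\beta)\int_0^\infty w,$$

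and the two integrals add up to one. This argument applies to signed kernels as well.

The known remedies for bounded supports all abandon the convolution form (1.1). They include reflection (Schuster (1985)), boundary kernels (Müller and Stadtmüller (1999), Bertin, El Kolei and Klutchnikoff (2019)) and renormalization (Berry and Sauer (2017)). Local polynomials now give minimax rates on very general domains (Bertin, Klutchnikoff and Ouimet (2025), Bertin and Klutchnikoff (2026)), with weights recomputed at each $x$ from the shape of $\Omega$. A single kernel supported in a cone serves for the unbounded region above a Lipschitz graph, a device familiar from extension theory (Rychkov (1999)). No one cone points inward at all boundary points of a bounded set.

We ask whether boundedness is really the obstacle. *Is there a bounded support on which (1.1), with one fixed kernel, has no boundary bias?* We have not found this question in the literature. Our main result (Theorem 2.1) is that such a support exists for every $d\ge2$. On it $f_n$ attains the rate $n^{-2s/(2s+d)}$, which is minimax even at interior points (Stone (1980)). Section 3 shows that a convex polytope is never such a support. It also shows that the order $n^{-1/2}$ found by Ghosh and Huang is the exact optimum for (1.1) on generic convex polytopes of every dimension, when $f$ is positive and $s\ge d/2$. Section 4 shows that the unusual features of our example cannot be avoided among planar regions with corners.

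## 2. A curvilinear triangle and the main result

Let

$$\Omega_2=\{(p,q):\ |p|\le1,\ \ (1-p^2)/2\le q\le2(1-|p|)\}.\tag{2.1}$$

This is the triangle with vertices $(\pm1,0)$ and $(0,2)$, with its base bent inward along a parabola. For $d\ge3$, revolve it about a vertical axis:

$$\Omega_d=\{(x',x_d)\in\mathbb R^{d-1}\times\mathbb R:\ (|x'|-2,\,x_d)\in\Omega_2\}.\tag{2.2}$$

Write $\mathcal S$ for the Schwartz class of smooth functions that decrease rapidly with all their derivatives.

**THEOREM 2.1.** *Let $d\ge2$ and $r\ge1$ be integers and let $\Omega=\Omega_d$. There is a kernel $w\in\mathcal S$ such that, as $b\to0$,*

$$\sup_{x\in\Omega}|\Delta_\gamma(x,b)|=O(b^r)\quad\text{for all }|\gamma|<r.\tag{2.3}$$

*With this kernel the following hold.*

(a) *If $f$ is continuous on $\Omega$, $b_n\to0$ and $nb_n^{2d}\to\infty$, then $E\sup_{x\in\Omega}|f_n(x)-f(x)|\to0$.*

(b) *If $0<s\le r$ and $b_n=n^{-1/(2s+d)}$, then $\sup_{x\in\Omega}E[f_n(x)-f(x)]^2$ and $\tilde R_n$ are $O(n^{-2s/(2s+d)})$, uniformly over $f\in\mathcal F_s(\Omega,M)$.*

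Some comments may help before the proof. No condition is placed on the boundary values of $f$ or its derivatives. The same kernel serves for all translates and dilates of $\Omega_d$, so the position and size of the support need not be known. The kernel does reach outside $\Omega$, but its positive and negative weights there cancel to high order. Our constants are large, and we make no claim about moderate sample sizes or about the optimum kernel.

Call a compact set $\Omega$ a *region with corners* if, near each $x\in\partial\Omega$, it has the form $\{\rho_1\ge0,\dots,\rho_k\ge0\}$, where the $\rho_i$ are $C^\infty$, vanish at $x$ and have independent gradients. The *tangent cone* at $x$ is $\{z:\nabla\rho_i(x)\cdot z\ge0,\ i\le k\}$. Each $\Omega_d$ is a region with corners.

For a closed convex cone $T$ with nonempty interior, put $L(T)=T\cap(-T)$. We say that $w\in\mathcal S$ is *$N$-blind to $T$* if

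$$\int_{L(T)}w(z+u)Q(u)\,du=0\quad\text{for all }z\in T\text{ and all polynomials }Q\text{ of degree}\le N.$$

When $L(T)=\{0\}$, this means that $w=0$ on $T$. Blindness is preserved by linear combinations, positive dilations and differentiation. Multiplication by a polynomial of degree $j$ lowers $N$ by at most $j$. By Fubini's theorem, an $N$-blind $w$ satisfies

$$\int_{z+T}wQ=0\quad\text{for }z\in T,\ \deg Q\le N.\tag{2.4}$$

We need three lemmas. The first reduces the problem to tangent cones, and the other two construct the kernel.

**LEMMA 2.1.** *Let $\Omega$ be a region with corners and let $w\in\mathcal S$ be $2r$-blind to the tangent cone at every boundary point. Then, for each polynomial $Q$,*

$$\sup_{x\in\Omega}\Big|\int_{\Omega^c}w_b(x-y)Q(y)\,dy\Big|=O(b^r).$$

PROOF. By rapid decrease, compactness and continuity, it suffices to treat interior points $x$ in a small neighborhood of a given $x_0\in\partial\Omega$. Complete $\rho_1,\dots,\rho_k$ to local coordinates with inverse map $\Psi$, $\Psi(0)=x_0$. Cut off the nonlinear part of $\Psi$ outside a small ball, leaving $\Psi$ unchanged near $0$. Then $\Psi$ is defined on $\mathbb R^d$ and its derivatives of positive order are bounded. Moreover, $\Psi'$ stays so close to $\Psi'(0)$ that $|Az|\ge c|z|$ for every average $A$ of values of $\Psi'$, with a fixed $c>0$.

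Write $x=\Psi(v)$ and $G=\chi\cdot(Q\circ\Psi)\,|\det\Psi'|$, where $\chi$ is a smooth cutoff with small support that equals one near $0$. By inclusion–exclusion, the integral is, up to $O(b^r)$, a signed sum of the terms

$$I_S=\int_{\{u_i<0,\ i\in S\}}w_b(\Psi(v)-\Psi(u))G(u)\,du,\qquad\emptyset\ne S\subset\{1,\dots,k\}.$$

Let $v^0$ be $v$ with its coordinates in $S$ replaced by zero. Put $v=v^0+b\sigma$ and $u=v^0-bt$, and let $O=\{t:t_i\ge0,\ i\in S\}$. Then $I_S=\int_OH(b,\sigma,t)\,dt$, where

$$H(\epsilon,\sigma,t)=w(A_\epsilon(\sigma+t))\,G(v^0-\epsilon t),\qquad A_\epsilon=\int_0^1\Psi'\big(v^0+\epsilon[\lambda\sigma-(1-\lambda)t]\big)d\lambda.$$

Since $\sigma\cdot t\ge0$ on $O$, we have $|A_\epsilon(\sigma+t)|^2\ge c^2(|\sigma|^2+|t|^2)$. Differentiation in $\epsilon$ produces only factors of polynomial growth in $(\sigma,t)$. Hence $|\partial_\epsilon^rH|\le C(1+|t|)^{-d-1}$, uniformly in $\epsilon$, $\sigma$ and $v^0$. By Taylor's formula, it remains to show that $\int_O\partial_\epsilon^jH(0,\sigma,t)\,dt=0$ for $j<r$.

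This integrand is a sum of terms $(\partial^\gamma w)(A_0(\sigma+t))$ multiplied by polynomials of degree at most $2j$ in $(\sigma,t)$. The cone $T=A_0O$ is the tangent cone at the boundary point $\Psi(v^0)$, and $A_0\sigma\in T$. Each term therefore integrates to zero by (2.4). □

**LEMMA 2.2.** *For each $N$ there is a kernel $w\in\mathcal S(\mathbb R^2)$, even in $p$, that is $N$-blind to the tangent cones at all boundary points of $\Omega_2$.*

PROOF. Write $g^*(p,q)=g(-p,q)$. The cones in question are

- $\{q\ge\tau p\}$ with $|\tau|<1$, along the curved side;
- $\{q\le2p\}$ and its mirror image, along the straight sides;
- $\{q\le-2|p|\}$, $\{p\le q\le2p\}$ and the mirror image of the latter, at the corners.

*Step 1: two functions on the line.* We use the lognormal density and the function from the indeterminate moment problem of Stieltjes (1894). For $y>0$ put

$$\ell(y)=\pi^{-1/2}y^{-1}e^{-(\log y)^2},\qquad\kappa(y)=-\pi^{-1}e^{\pi^2}\ell(y)\sin(2\pi\log y),$$

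and let both vanish for $y\le0$. They belong to $\mathcal S$, and $\int\ell=1$. Furthermore,

$$\int y^j\kappa(y)\,dy=0\quad(j=0,1,\dots),\qquad\int_0^\infty\frac{\kappa(y)}{t+y}\,dy=\ell(t)\quad(t>0).\tag{2.5}$$

In the first integral, the substitution $\log y=u+j/2$ gives an odd integrand. For the second, continue $\ell$ analytically to the plane slit along the negative axis. There $|\ell(\zeta)|\le e^{\pi^2}\ell(|\zeta|)$ and $\operatorname{Im}\ell(-y+i0)=-\pi\kappa(y)$. Cauchy's formula on a keyhole contour gives the identity.

*Step 2: a function with prescribed line integrals.* Fix an even $\phi\in C_c^\infty(-1/10,1/10)$ with $\int\phi=1$. For $p>0$ put

$$U(p,\lambda)=p^{-1}\int\kappa(p(\sigma-\lambda))\phi(\sigma)\,d\sigma=p^{-2}\int\kappa(y)\phi(\lambda+y/p)\,dy.$$

This vanishes for $\lambda\ge1/10$. Uniformly for bounded $\lambda$, it is $O(p^m)$ for every real $m$. As $p\to0$ this follows from the first expression, since $\kappa$ vanishes to infinite order at zero. As $p\to\infty$ it follows from the second, by Taylor expansion of $\phi$ and (2.5). The same bounds hold for all derivatives of $U$. Indeed, $\partial_\lambda$ replaces $\phi$ by $\phi'$, while $p\partial_p$ replaces $\kappa$ by $y\kappa'-\kappa$, which has the same two properties.

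Take a smooth $\psi$ equal to zero on $(-\infty,-3/2]$ and to one on $[-6/5,\infty)$. Define $h(p,q)=\psi(q/p)U(p,q/p)$ for $p>0$, and $h=0$ otherwise. The bounds above show that $h\in\mathcal S$. Its support lies in $\{-3p/2\le q\le p/10\}$.

Let $t>0$ and $|\tau|\le6/5$. On the line $q=\tau p+t$ we have $\psi(q/p)=1$ for $p>0$. The substitution $y=(\sigma-\tau)p-t$ and (2.5) give

$$\int h(p,\tau p+t)\,dp=\int_\tau^\infty\phi(\sigma)\int_0^\infty\kappa((\sigma-\tau)p-t)\frac{dp}{p}\,d\sigma=\ell(t)\int_\tau^\infty\phi.$$

Since $\phi$ is even,

$$\int(h+h^*)(p,\tau p+t)\,dp=\ell(t).\tag{2.6}$$

*Step 3: the curved side.* Define two functions in $\mathcal S$ by

$$g(p,q)=\int h(p-aq,q)\phi(a)\,da,\qquad g_0(p,q)=q^{-1}\ell(q)\phi(p/q)1_{\{q>0\}}.$$

Their supports lie in $\{-9p/5\le q\le p/5\}$ and $\{q\ge10|p|\}$ respectively, and $\int g_0=1$. For $|\tau|\le1$ and $t>0$,

$$\int(g+g^*)(p,\tau p+t)\,dp=\int\ell\Big(\frac t{1-a\tau}\Big)\frac{\phi(a)}{1-a\tau}\,da=\int g_0(p,\tau p+t)\,dp.\tag{2.7}$$

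For the first equality, substitute $p'=p-aq$. The line becomes $q=(\tau p'+t)/(1-a\tau)$, whose slope is at most $10/9$ in absolute value, so (2.6) applies. For the second, note that $g_0$ is the image of $\phi(a)\ell(y)\,da\,dy$ under $(a,y)\mapsto(ay,y)$, and that $q-\tau p=(1-a\tau)y$ at this point.

Put $M_j(\tau,t)=\int p^j(g_0-g-g^*)(p,\tau p+t)\,dp$. By (2.7), $M_0=0$ for $|\tau|\le1$ and $t>0$. Also $\partial_tM_{j+1}=\partial_\tau M_j$, and $M_{j+1}\to0$ as $t\to\infty$. By induction all $M_j$ vanish in this range. Thus $g_0-g-g^*$ is $N$-blind to $\{q\ge\tau p\}$ for $|\tau|\le1$.

*Step 4: the straight sides and the corners.* Let $\mu_j(t)=\int p^jg(p,2p-t)\,dp$. These are Schwartz functions vanishing for $t\le0$. Choose $\psi_0,\dots,\psi_N\in C_c^\infty(1/4,1/3)$ with $\int u^i\psi_j(u)\,du=\delta_{ij}$ for $0\le i,j\le N$. With $t=2p-q$, define

$$g_1(p,q)=\sum_{j=0}^Nt^{-j-1}\mu_j(t)\psi_j(p/t)1_{\{t>0\}}.$$

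Then $g_1\in\mathcal S$, and its support lies in $\{-2p\le q\le-p\}$. Along each line of slope $2$ it has the same moments as $g$ up to order $N$. In particular $\int g_1=\int g$. Set

$$w=g_0-(g-g_1)-(g-g_1)^*.\tag{2.8}$$

This is a kernel, even in $p$. Since $g_1$ and $g_1^*$ vanish on $\{q\ge\tau p\}$ for $|\tau|\le1$, Step 3 settles the curved side. On $\{q\le2p\}$ the first and third terms of (2.8) vanish, and the second is $N$-blind. Symmetry gives the other straight side. Finally, the supports listed above show that every term vanishes on the three corner cones. □

**LEMMA 2.3.** *For $d\ge3$ and each $N$ there is a kernel $W\in\mathcal S(\mathbb R^d)$ that is $N$-blind to the tangent cones at all boundary points of $\Omega_d$.*

PROOF. Take a $3N$-blind $w$ from Lemma 2.2, with Fourier transform $\hat w(\xi,\eta)$. Put $\vartheta=\xi\partial_\xi$, $D=\xi^{-1}\partial_\xi$, and

$$V=\prod_{i=1}^N\Big(1-\frac{\vartheta}{2i-1}\Big)\hat w,\qquad\hat W(\xi',\eta)=V(|\xi'|,\eta).$$

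The operator $D$ preserves the Schwartz functions that are even in $\xi$. Near $\xi=0$ this follows from $DV=\int_0^1V_{\xi\xi}(\lambda\xi,\eta)\,d\lambda$. Since $\partial\hat W/\partial\xi'_i=\xi'_i(DV)(|\xi'|,\eta)$, iteration gives $W\in\mathcal S$. Also $W$ is real, is radial in its first $d-1$ variables, and has integral $V(0,0)=1$.

The tangent cones of $\Omega_d$ have the form $\{z:(e\cdot z',z_d)\in T\}$, where $e\in\mathbb R^{d-1}$ is a unit vector and $T$ is a tangent cone of $\Omega_2$. By radial symmetry, it suffices to show that the functions

$$W^{(j)}(p,q)=\int_{e^\perp}W(pe+u,q)|u|^{2j}du,\qquad0\le j\le N,$$

are $N$-blind to $T$. The Fourier transform of $W^{(j)}$ is, up to sign, the $j$th power of the Laplacian in $\zeta$ applied to $V((\xi^2+|\zeta|^2)^{1/2},\eta)$ at $\zeta=0$. This is a constant multiple of $D^jV$. Now

$$D^j=\xi^{-2j}\vartheta(\vartheta-2)\cdots(\vartheta-2j+2),\qquad\partial_\xi^{2j}=\xi^{-2j}\vartheta(\vartheta-1)\cdots(\vartheta-2j+1).$$

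The first $j$ factors in $V$ supply the odd terms missing from the first product. Hence $D^jV$ is a constant multiple of $\partial_\xi^{2j}\prod_{i>j}(1-\vartheta/(2i-1))\hat w$. Thus $W^{(j)}$ is obtained from $w$ by a differential operator whose coefficients are polynomials of degree at most $N+j\le2N$. It is therefore $N$-blind to $T$. □

PROOF OF THEOREM 2.1. Take a $2r$-blind kernel $w$ from Lemma 2.2 or 2.3. As in the generalized jackknife of Schucany and Sommers (1977), replace it by

$$\sum_{i=1}^rc_i\,i^{-d}w(z/i),\qquad\text{where }\sum_{i=1}^rc_ii^j=\delta_{j0}\ \text{ for }0\le j<r.\tag{2.9}$$

The new kernel is still $2r$-blind, and its moments of orders $1,\dots,r-1$ vanish. Hence $\Delta_\gamma(x,b)=-\int_{\Omega^c}w_b(x-y)(y-x)^\gamma dy$ for $|\gamma|<r$. Expanding $(y-x)^\gamma$ in monomials of $y$ and applying Lemma 2.1 gives (2.3).

Part (b) now follows from (1.3). For (a), the case $\gamma=0$ of (2.3) and the uniform continuity of $f$ on $\Omega$ give $\sup_\Omega|Ef_n-f|\to0$. Fourier inversion, as in Parzen (1962), gives $E\sup|f_n-Ef_n|\le n^{-1/2}b_n^{-d}\int|\hat w|\to0$. □

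## 3. Optimum rates on convex polytopes

Let $\Omega=P$ be a convex polytope with nonempty interior. Our lower bound allows the shape of the kernel to change with $n$. Replace $w_{b_n}$ in (1.1) by any kernels $K_n$ with

$$\sup_n\int|K_n|<\infty,\qquad\int_{|z|>\epsilon}|K_n|\to0\quad\text{for every }\epsilon>0.\tag{3.1}$$

This covers every fixed kernel with bandwidths, or bandwidth matrices, tending to zero.

**THEOREM 3.1.** *Let $P$ have $J$ nonempty faces, counting $P$ itself. Let $f$ be continuous on $P$ with minimum $\mu>0$. Under* (3.1),

$$\liminf_{n\to\infty}n^{1/2}\tilde R_n\ge\mu/(2\sqrt J).$$

**THEOREM 3.2.** *Suppose that no two distinct faces of $P$ of the same positive dimension are parallel. For each integer $r\ge1$ there are a kernel $w\in C_c^\infty$ and a constant $C$ such that $\Delta_\gamma(x,b)=0$ for $|\gamma|<r$ whenever $x\in P$ is farther than $Cb$ from every vertex. Consequently, for $0<s\le r$ and uniformly over $\mathcal F_s(P,M)$,*

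$$\tilde R_n=O\big(b_n^d+b_n^{2s}+(nb_n^d)^{-1}\big).\tag{3.2}$$

The hypothesis of Theorem 3.2 holds when every $d$ facet normals are linearly independent, and in particular for simplices. If $s\ge d/2$, the choice $b_n=n^{-1/(2d)}$ gives $\tilde R_n=O(n^{-1/2})$, matching Theorem 3.1. If $s\le d/2$, (3.2) gives the rate $n^{-2s/(2s+d)}$. For example, $C^2$ densities on a simplex of dimension $d\ge4$ can be estimated with IMSE $O(n^{-4/(d+4)})$ without any boundary correction.

For each nonempty face $F$, choose a point $c_F$ in its relative interior and let $T_F$ be the cone generated by $P-c_F$. Then $T_P=\mathbb R^d$, and $L(T_F)$ is the subspace parallel to $F$. We use the inward and outward forms of the Brianchon–Gram relation (see Asgari and Kaveh (2021), Theorems 2.10 and 2.12). They state that, almost everywhere,

$$1_P=\sum_F(-1)^{\dim F}1_{c_F+T_F}=\sum_F(-1)^{d-\dim F}1_{c_F-T_F}.\tag{3.3}$$

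Evaluating the first sum inside $P$ gives $\sum_F(-1)^{\dim F}=1$.

PROOF OF THEOREM 3.1. Put $v=\mu^{-1}(J/n)^{1/2}$ and define $h\to0$ by $h^d|P|=v$. Write $B_n=Ef_n-f$, and $x_F(y)=c_F+h(y-c_F)$ for $y\in P$. Near $c_F$ the polytope coincides with $c_F+T_F$. Hence (3.1) gives, uniformly in $y$,

$$B_n(x_F(y))/f(c_F)=\int K_n(z)1_{c_F+T_F}(y-z/h)\,dz-1+o(1).$$

Taking the alternating sum and using (3.3), we obtain

$$1+o(1)=\int K_n(z)1_P(y-z/h)\,dz-\sum_F(-1)^{\dim F}B_n(x_F(y))/f(c_F).\tag{3.4}$$

The integral is at most $v^{1/2}A_n$ in absolute value, where $A_n^2=\int_{h(P-P)}K_n^2$. For large $n$ the sets $x_F(P)$ are disjoint subsets of $P$, each of volume $v$. Averaging (3.4) over $y\in P$ and using the Cauchy–Schwarz inequality gives

$$1+o(1)\le v^{1/2}A_n+\mu^{-1}(J/v)^{1/2}\Big(\int_PB_n^2\Big)^{1/2}.$$

A further application of that inequality gives

$$1+o(1)\le\Big(nv+\frac J{\mu^2v}\Big)\Big(\frac{A_n^2}n+\int_PB_n^2\Big)=\frac{2\sqrt{Jn}}\mu\Big(\frac{A_n^2}n+\int_PB_n^2\Big).$$

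Finally,

$$n\int_P\operatorname{Var}f_n=\int K_n^2(z)\int_Pf(x-z)\,dx\,dz-\int_P(Ef_n)^2\ge(1-o(1))A_n^2-O(1).$$

The last two displays prove the theorem. □

PROOF OF THEOREM 3.2. We begin with an observation. Let $T$ be a closed convex cone, let $-e\notin T$ and let $g\in C_c^\infty$. The support of $z\mapsto-\int_0^\infty g(z+\lambda e)\,d\lambda$ meets $T$ in a compact set. Multiplying this function by a cutoff equal to one near that set, we obtain $h\in C_c^\infty$ with $\partial_eh=g$ on $T$.

List the cones of the proper faces of positive dimension as $T_1,\dots,T_m$, in order of nonincreasing dimension of $L_i=L(T_i)$. Put $L_0=\mathbb R^d$. By hypothesis these subspaces are distinct. Start with any kernel in $C_c^\infty$, and suppose inductively that the kernel $w\in C_c^\infty$ is $r$-blind to $T_1,\dots,T_{i-1}$.

For $0\le j<i$ we have $L_j\not\subset L_i$, so there is $e_j\in L_j$ with $-e_j\notin T_i$. Put $\Lambda=\prod_{j<i}\partial_{e_j}^{r+1}$. Repeated use of the observation gives $h\in C_c^\infty$ with $\Lambda h=w$ on $T_i$. By integration by parts, $\Lambda h$ has integral zero and is $r$-blind to $T_1,\dots,T_{i-1}$. Therefore $w-\Lambda h$ is a kernel that is $r$-blind to $T_1,\dots,T_i$. After $m$ steps, apply (2.9).

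The second form of (3.3) gives, for $x\in P$ and $|\gamma|<r$,

$$\int_Pw_b(x-y)(y-x)^\gamma dy=\sum_F(-1)^{d-\dim F}\int_{(x-c_F)/b+T_F}w(z)(-bz)^\gamma dz.$$

The term $F=P$ equals $1_{\{\gamma=0\}}$. Since $x-c_F\in T_F$, the other faces of positive dimension contribute zero by (2.4). If $F$ is a vertex, then $T_F$ contains no line, so $|z+z'|\ge c|z|$ for $z,z'\in T_F$ and some $c>0$. The domain of integration then misses the support of $w$ unless $|x-c_F|\le Cb$. This proves the first assertion. The exceptional set has volume $O(b^d)$ and the bias is bounded there, so (1.3) gives (3.2). □

For the simplex $\{x_i\ge0,\ \sum x_i\le1\}$ the kernel can be written down. Take smooth univariate kernels $k_-$ on $[-1,0]$ and $k_+$ on $[d-1,d]$, with vanishing moments of orders $1,\dots,r-1$, and put

$$w(z)=\prod_{i=1}^dk_-(z_i)-\prod_{i=1}^d[k_-(z_i)-k_+(z_i)].$$

On its support $\sum z_i\ge0$, so the condition $x-bz\in P$ reduces to $z_i\le x_i/b$ for all $i$. The first product is supported entirely in this region. The second integrates every polynomial of degree less than $r$ to zero over it as soon as one $x_i\ge db$. The boundary bias is thus confined to a neighborhood of a single vertex.

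Ordinary kernels do much worse when $d\ge2$. Let $w$ be fixed and let $f$ be continuous and positive on $P$. If $x$ is in the relative interior of a facet with inner unit normal $\nu$, the bias at $x+b_nt\nu$ tends to $-f(x)\int_{\nu\cdot z>t}w$. By Fatou's lemma, the integrated squared bias is at least of order $b_n$ unless these tail integrals vanish for all $t\ge0$ and all facets. They cannot all vanish if $w$ is symmetric, if $w\ge0$, or if two facets are parallel. In each of these cases $\tilde R_n$ is at least of order $b_n+(nb_n^d)^{-1}$, and hence of order $n^{-1/(d+1)}$.

## 4. Necessary conditions in the plane

The set (2.1) is curved and nonconvex. The kernel (2.8) changes sign and is built from a distribution that is not determined by its moments. The next result explains these choices.

**THEOREM 4.1.** *Let $\Omega\subset\mathbb R^2$ be a region with corners, and let $w$ be a kernel with $\sup_{x\in\Omega}|\Delta_0(x,b)|\to0$ as $b\to0$. Then*

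(a) *$w$ is neither nonnegative nor symmetric about the origin;*

(b) *$\Omega$ is neither polygonal nor convex;*

(c) *$\int e^{\epsilon|z|}|w(z)|\,dz=\infty$ for every $\epsilon>0$.*

PROOF. Let $T$ be the tangent cone at $x\in\partial\Omega$ and let $z$ be interior to $T$. Then $x+bz\in\Omega$ for small $b$, and letting $b\to0$ gives $\int_{z-T}w=1$. At a smooth point with inner normal $\nu$ this says that

$$\int_{\nu\cdot z>t}w=0\quad\text{for all }t\ge0.\tag{4.1}$$

By continuity, (4.1) also holds for both normals at a corner. Inclusion–exclusion then gives $\int_{z+T}w=0$ for every $z$ in the corner cone $T$. Hence $w=0$ almost everywhere on each corner cone.

(a) A symmetric kernel gives the value $1/2$ in (4.1) at $t=0$. A nonnegative one would vanish on all the half-planes $\{\nu\cdot z>0\}$, and these cover the punctured plane.

(b) Traverse an outer boundary curve of $\Omega$ counterclockwise. Let the tangent angle run from $\alpha_i$ to $\beta_i$ along the $i$th smooth arc and jump to $\alpha_{i+1}\in(\beta_i,\beta_i+\pi)$ at the next corner. The total change is $2\pi$. Put

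$$\omega(\theta)=\int_0^\infty w(\rho\cos\theta,\rho\sin\theta)\rho\,d\rho,\qquad\Phi(\theta)=\int_0^\theta\omega,$$

so that $\Phi(\theta+2\pi)=\Phi(\theta)+1$. By (4.1),

$$\Phi(\theta+\pi)=\Phi(\theta)\quad\text{for every tangent angle }\theta.\tag{4.2}$$

The $i$th corner cone occupies the angles $C_i=[\alpha_{i+1},\beta_i+\pi]$. Hence $\Phi(\alpha_{i+1})=\Phi(\beta_i+\pi)=\Phi(\beta_i)$. Summing around the curve gives

$$\sum_i\int_{\alpha_i}^{\beta_i}\omega(\theta)\,d\theta=1.\tag{4.3}$$

This excludes polygons, for which $\alpha_i=\beta_i$.

Suppose that $\Omega$ is convex. If it has at most one corner, two tangent angles differ by $\pi$, and (4.2) gives the contradiction $\Phi(\theta+2\pi)=\Phi(\theta)$. Suppose there are at least two corners, and put $E_j=[\beta_j,\alpha_{j+1}]$. For each $j$ the four arcs $E_j$, $C_j$, $E_j+\pi$, $C_j+\pi$ cover the circle. By convexity, the arcs $E_j$ and $(\alpha_i,\beta_i)$ have pairwise disjoint interiors. So almost every $\theta\in(\alpha_i,\beta_i)$ lies in no $E_j$ and in at most one $E_j+\pi$. Then $\theta$ or $\theta+\pi$ lies in some $C_j$, where $\omega$ vanishes. Differentiating (4.2) gives $\omega(\theta)=\omega(\theta+\pi)$ almost everywhere on $(\alpha_i,\beta_i)$. Thus $\omega=0$ there, contrary to (4.3).

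(c) We use the moment argument behind limited-angle support theorems for the Radon transform (cf. Strichartz (1982)). Suppose that $w$ has an exponential moment. Take $\theta$ strictly between $\alpha_i$ and $\beta_i$, and rotate the axes so that $\theta=0$. Let $\chi\in C_c^\infty(0,\infty)$ and let $\chi_j$ be its $j$-fold primitive vanishing on the negative axis. By (4.1),

$$\iint w(p,q)\chi_j(q-\tau p)\,dp\,dq=0$$

for small $|\tau|$. Differentiating $j$ times at $\tau=0$ shows that all moments of $p\mapsto\int w(p,q)\chi(q)\,dq$ vanish. This function has an exponential moment, so it is zero almost everywhere. Hence $w=0$ almost everywhere on $\{q>0\}$, and $\omega$ vanishes almost everywhere on $(\theta,\theta+\pi)$. Varying $\theta$, we find that $\omega$ vanishes almost everywhere between $\alpha_i$ and $\beta_i$. This again contradicts (4.3). □

Relation (4.3) says that the unit mass of the kernel must be accounted for by the directions tangent to the curved part of the boundary. An interval or a polygon has no such part. In (2.8) this role is played by $g$ and $g^*$. We do not know whether a convex body with curved boundary can be free of boundary bias when $d\ge3$.
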